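# Robust Homography Estimation in Many Views without Minimal Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the homographies among $m$ views from $n$ point matches, most of which may be wrong. The matches are the edges of an arbitrary view graph, and two views may share just one. We assume that the homographies are well conditioned and that the matches are independent, each correct with probability at least $\alpha$. Correct matches have bounded density and negligible noise, and wrong matches do not concentrate near any single image-to-image map. The distributions are otherwise unknown and may differ from match to match.

We prove that a network version of group Dual Principal Component Pursuit, initialized by a semidefinite program, recovers all homographies and the exact inlier set in polynomial time with high probability. The only condition on the graph is that every cut be crossed by $\mathrm{poly}(1/\alpha,\log n)$ matches. Up to the degree of the polynomial, which is large, this condition is necessary on every graph. We also exhibit graphs satisfying it on which RANSAC, sampling without regard to image coordinates, needs $\exp(m/\mathrm{polylog}\,m)$ trials.

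## 1. Introduction

Images of a plane, or images taken by a rotating camera, are related by homographies [1]. These are estimated from putative point matches, many of which are wrong. The standard remedy is RANSAC [2], which draws sets of matches just large enough to determine a model until one of them is free of outliers.

Ding et al. [3] proposed group Dual Principal Component Pursuit (DPCP) as an alternative. It minimizes a sum of norms of algebraic residuals, with one norm per match. Their experiments in two and three views showed accuracy comparable to RANSAC at lower cost. Their optimality condition concerns general subspace data, and its behavior on actual matches was left open. With two or three views, however, a minimal sample has four matches, so RANSAC already runs in polynomial time. This leaves the question of whether such optimization can solve problems that are out of reach of sampling.

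With many views this becomes possible, because a network can be heavily overdetermined even though no small part of it is solvable. Existing pipelines estimate homographies between pairs and then combine them [4, 5], which requires four correct matches in each pair used. Guarantees for robust synchronization also start from complete relative transformations, and they assume a complete or random graph [6] or many short cycles [7]. The semidefinite registration method of [8] works directly with shared points, but it treats rigid motions without outliers.

The closest results for arbitrary graphs concern discrete labels. Chen, Suh and Goldsmith [9] showed that the minimum cut governs exact recovery by maximum likelihood. For binary labels, Guruswami et al. [10] combined expander decomposition with semidefinite programming to identify randomly flipped edges efficiently. In both works a correct measurement determines one label from the other. A point match constrains only two of the eight parameters of a homography, and its unknown distribution decides which two.

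In this paper we show that connectivity alone suffices for efficient robust recovery, under the stochastic model of §2. The inlier rate may be arbitrarily small, and the views need not have a common overlap. Our algorithm (§3) uses a semidefinite program to align a small fraction of the view pairs, and then uses fresh matches to isolate groups in which *every* view is aligned. Group-DPCP solves these groups exactly, and they are merged. We then show that the connectivity condition is necessary up to its exponent, and that sampling can be slower by a nearly exponential factor (§4). To our knowledge, this is the first polynomial-time guarantee for robust homography estimation that needs no small solvable subproblem.

## 2. Geometry: homography networks

We state the model and the main result (§2.1), and then collect three facts about approximate matches (§2.2).

### 2.1. Many-view geometry

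**Distances.** Points of $\mathbb P^2$ are represented by unit vectors, with the metric $d(x,y)=|x\times y|$. For matrices, $|\cdot|$ is the Frobenius norm and $\sim$ is equality up to scale. Homographies are compared by the right-invariant metric
$$\Delta(H,H')=\max_x d(Hx,H'x).$$
Area is the uniform probability measure on $\mathbb P^2$. A disc of radius $t\le1$ has area $1-\sqrt{1-t^2}\le t^2$, and the $t$-neighborhood of a line has area $t$. A homography with condition number $\kappa$ changes distances by a factor at most $\kappa^2$ and areas by a factor at most $\kappa^3$.

**Matches.** Let $G$ be a loopless multigraph on the views $1,\dots,m$, with $m\ge2$ and $n$ edges. Let $\lambda(G)$ be the least number of edges crossing a cut. Each edge $e=(u,v)$ has a fixed orientation and carries a match $x_e\leftrightarrow x'_e$ between views $u$ and $v$. The matches, together with their inlier/outlier status, are independent. We assume:

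- **(A0)** Each view has an unknown homography $H_v$ with condition number at most $\kappa$.
- **(A1)** Match $e$ is an inlier with probability $\alpha_e\ge\alpha$. In that case $x_e\sim H_uX_e$ and $x'_e\sim H_vX_e$ for a random point $X_e$. For every Borel set $Y$, $\Pr(\text{inlier},\,X_e\in Y)\le\kappa\,\mathrm{area}(Y)$.
- **(A2)** For every Borel map $g$ and every $t>0$, $\Pr(\text{outlier},\,d(x'_e,g(x_e))\le t)\le\kappa t$.

Assumption (A2) covers mismatches for which $x'_e$ has bounded density given $x_e$. It also covers off-plane points whose position along the epipolar line has bounded density. It excludes a second plane.

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $L=2+\kappa+1/\alpha+\log n$ and $0<\varepsilon<1$. Assume (A0)–(A2) and*
$$\lambda(G)\ge L^C. \tag{1}$$
*The algorithm receives $G$, $L$, $\varepsilon$ and the matches, in which each point may be displaced arbitrarily by at most $\varepsilon\exp(-L^C)$. It runs in time $\mathrm{poly}(n,\log(1/\varepsilon))$. With probability at least $1-1/n$, it returns the exact set of inliers and homographies $\hat M_v$ such that*
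$$\Delta(\hat M_v,H_1H_v^{-1})\le\varepsilon\quad\text{for all }v.$$

Time counts real arithmetic operations, square roots, and uniform or Gaussian draws. The proof occupies §3.

### 2.2. Approximate matches

Call four points *$\omega$-spread* if every three of them have determinant at least $\omega$ in absolute value. Their *frame* is the homography sending them to the three coordinate points and $(1,1,1)$. Constants in $O(\cdot)$ are absolute.

**Proposition 1.**

*(a) If $A\ne0$ is traceless, the set where $|x\times Ax|\le t|A|$ has area $O(\sqrt t)$.*

*(b) Suppose $d(x,Mx)\le t$ on a set of area $s$, and $t/s^2$ is below a small absolute constant. Then $M\sim I+A$ with $A$ traceless, and both $|A|$ and $\Delta(M,I)$ are $O(t/s^2)$.*

*(c) The frame of $\omega$-spread points has condition number $O(\omega^{-4})$. If two $\omega$-spread quadruples are pointwise within $t$, their frames are within $O(\omega^{-8}t)$ in $\Delta$.*

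*Proof.* (a) The function $x\times Ax$ vanishes identically only for scalar $A$. Hence one of its coordinates is a quadratic form with spectral norm at least $c|A|$, for an absolute $c>0$. Scale this form so that its eigenvalue of largest modulus is $1$, and take a corresponding eigenvector as the pole. On each meridian the form equals $(1-b)z^2+b$, where $|b|\le1$ and the height $z$ is uniform on $[0,1]$. If its modulus is at most $t<1/2$ somewhere, then $b<1/2$. So $z^2$ is confined to an interval of length $4t$, and $z$ to a set of measure at most $2\sqrt t$.

(b) Scale so that $|M|=1$, and write $M=bI+A'$ with $A'$ traceless. Then $|x\times A'x|\le t$ on the given set, and (a) gives $|A'|=O(t/s^2)$. Thus $|b|\ge1/2$, and we take $A=A'/b$.

(c) By Cramer's rule, the inverse of the frame has columns
$$\det(p_4,p_2,p_3)\,p_1,\qquad\det(p_1,p_4,p_3)\,p_2,\qquad\det(p_1,p_2,p_4)\,p_3.$$
This matrix is bounded and Lipschitz in the points, and its determinant has modulus at least $\omega^4$. Both claims follow by inverting it. □

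## 3. Optimization: group-DPCP on a network

The algorithm maintains a partition of the views into clusters, initially singletons. The *root* of a cluster is its view of smallest index. For each view $v$ with root $o$, the algorithm stores the transfer map $M_v=H_oH_v^{-1}$. Until §3.4 we take the data and the transfer maps to be exact.

**Parameters.** Let $\beta$ be a large absolute constant. By replacing $L$ with a fixed power of itself, we may assume that $L$ is large in terms of $\beta$. Put
$$\gamma=L^{-125},\qquad \varphi=\Big(\frac{\gamma}{48L^2}\Big)^2,\qquad \delta=L^{-\beta},\qquad \eta=\delta^{1/3},\qquad D=\lceil\delta^{-3}\rceil .$$
We write $a\lesssim b$ if $a\le L^cb$ for an absolute constant $c$ that *does not depend on $\beta$*. In particular, a quantity $\lesssim\delta$ is at most $\sqrt\delta$, and a quantity $\lesssim\sqrt\delta$ is at most $\eta$. In this section, "with high probability" means with probability at least $1-e^{-L^2}$.

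**Rounds.** A $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees, which can be found in polynomial time [11]. By (1), for large $C$ we can therefore reserve $D$ trees for each of $T=\lceil L^3/\gamma^2\rceil$ rounds.

Suppose a round begins with $k\ge2$ clusters. Contract the clusters, and take a spanning tree of the contraction inside each of the $D$ reserved trees. This gives a set $F$ of $N=D(k-1)$ unused edges on $k$ vertices. Each vertex has $F$-degree $w_v\ge D$, and each nonempty vertex set $U$ spans at most $D(|U|-1)$ edges.

Transfer the matches of $F$ to the roots, and identify each cluster with its root. Conditionally on earlier rounds, these matches are independent. They satisfy (A0) and (A1) with $\kappa$ replaced by $L$, and (A2) with $\kappa$ replaced by $L^5$. These constants do not grow from round to round, since an exact transfer map always has condition number at most $L^2$. Finally, split $F$ into $F_1$ and $F_2$ by independent fair coins.

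### 3.1. Semidefinite initialization

Take a $\delta/2$-net $z_1,\dots,z_q$ of $\mathbb P^2$ with $q=O(\delta^{-2})$, rotate it uniformly at random, and condition on the rotation. To each vertex $v$ and Voronoi cell $a$ we assign a vector $f_v(a)$. We write $f_v(x)$ for the vector of the cell containing $x$. With $R=2L^{12}\delta$, solve
$$\max_f\ \Psi(f)=2\sum_{e=(u,v)\in F_1}\langle f_u(x_e),f_v(x'_e)\rangle \tag{2}$$
subject to $|f_v(a)|=1$ and to $\langle f_v(a),f_v(b)\rangle=0$ whenever $d(z_a,z_b)>R$.

This is a strictly feasible semidefinite program in the Gram matrix, and additive accuracy $1$ suffices. It resembles the relaxations used for unique games [12] and joint matching [13]. Our use of Grothendieck's inequality follows [14].

For fixed $f$, define the expected inlier loss of an edge by
$$\ell_e(f)=\mathbb E\big[(1-\langle f_u(x_e),f_v(x'_e)\rangle)\,\mathbf 1_{\text{inlier}}\big]\ge0 .$$

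**Proposition 2.** *With high probability, the solution of (2) satisfies $\ell_e(f)\le L^{-6}$ for at least half of the edges of $F$.*

*Proof.* For fixed $f$, let $\Phi(f)=\mathbb E\Psi(f)$, the expectation being over the matches and the coins. The difference $\Psi-\Phi$ has the form $\sum Z_{ij}\langle f_i,f_j\rangle$ for a $kq\times kq$ matrix $Z$. Grothendieck's inequality bounds its modulus, for all unit vectors, by $2\max|s^\top Zs'|$ over sign vectors $s,s'$. Each $s^\top Zs'$ is a sum of $N$ independent centered terms, each with range of length at most $4$. By Hoeffding's inequality,
$$\sup_f|\Psi(f)-\Phi(f)|\le L^{-7}N \tag{3}$$
except with probability $2\cdot4^{kq}\exp(-L^{-14}N/32)$. This is below $e^{-L^2}$, because $N\ge k\delta^{-3}/2$.

Next we construct a good feasible point. Let $f^*_v(a)\in L^2(\mathbb P^2)$ be the normalized indicator of the disc of radius $L^{10}\delta$ about $H_v^{-1}z_a$. Centers more than $R$ apart give disjoint discs, so $f^*$ is feasible. For an inlier, the two discs have centers within $2L^2\delta$, so their inner product is at least $1-L^{-7}$. All other inner products are nonnegative. Hence
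$$\Phi(f^*)\ge\sum_e\alpha_e-L^{-7}N. \tag{4}$$

Outliers contribute little at any feasible point. Fix an edge $(u,v)$ and a cell $a$. Among the cells $b$ with $\langle f_u(a),f_v(b)\rangle>L^{-7}$, choose a maximal family whose centers are pairwise more than $R$ apart. Their vectors are orthonormal, so Bessel's inequality allows at most $L^{14}$ of them. Every $x'$ with $\langle f_u(a),f_v(x')\rangle>L^{-7}$ lies within $2R$ of one of these centers. The centers depend only on the cell of $x_e$. By (A2), an outlier with inner product above $L^{-7}$ therefore has probability at most $2L^{19}R\le L^{-7}$. Thus
$$\Phi(f)\le\sum_e(\alpha_e-\ell_e(f))+2L^{-7}N. \tag{5}$$

Combining (3)–(5) with $\Psi(f)\ge\Psi(f^*)-1$ gives $\sum_e\ell_e(f)\le6L^{-7}N$. Markov's inequality completes the proof. □

Thus the vectors of two adjacent views typically agree over most of the inlier distribution of their edge, although at most one point of that distribution has been observed.

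**Landmarks.** We turn this agreement into homographies by combining hyperplane hashing [15] with min-wise hashing [16]. Draw $\lceil L\rceil$ standard Gaussian vectors. The *signature* of $f_v(a)$ is the list of signs of its inner products with them. Next draw four independent uniformly random orderings of the signatures that occur.

For each vertex $v$ and each $j=1,\dots,4$, find the signature of $v$ that comes first in the $j$th ordering. Let $p_{v,j}$ be the center of a cell of $v$ with that signature. Let $K_v$ be the frame of these four landmarks if they are $L^{-9}$-spread, and let $K_v=I$ otherwise. In both cases $K_v$ has condition number $\lesssim1$. Call an edge $(u,v)$ *aligned* if $\Delta(K_uH_u,K_vH_v)\le\sqrt\delta$.

**Proposition 3.** *With probability at least $3\gamma$, at least $\gamma N$ edges of $F_2$ are aligned.*

*Proof.* Fix $f$ and an edge with $\ell_e(f)\le L^{-6}$. For an independent inlier drawn from the law of this edge, the mean squared distance between its two vectors is at most $2L^{-5}$. A random hyperplane separates two unit vectors with probability at most half their distance. The two signatures therefore differ with probability at most $1/8$.

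Let $Y$ be the set of $X$ for which $f_u(H_uX)$ and $f_v(H_vX)$ have the same signature. By Markov's inequality and (A1), $\mathrm{area}(Y)\ge1/(2L^2)$ with probability at least $3/4$.

Two orthogonal vectors share a signature with probability at most $2^{-L}$, and $q^22^{-L}\le1/4$. So with probability at least $3/4$, within each of $u$ and $v$, cells with equal signatures have centers within $R$. Assume both events.

The points of $Y$ with a given signature form a set of diameter at most $2L^2R$, and hence of area at most $16L^{28}\delta^2$. Any $Y'\subseteq Y$ of area at least $1/(4L^2)$ therefore exhibits at least $\delta^{-2}/(64L^{30})$ signatures. At most $2q$ signatures occur in $u$ or $v$. With probability at least $L^{-31}$, the first of them in the $j$th ordering belongs to some $X_j\in Y'$. In that case
$$d(p_{u,j},H_uX_j)\le2R,\qquad d(p_{v,j},H_vX_j)\le2R. \tag{6}$$

Apply this for $j=1,\dots,4$ in turn. For $j=1$ take $Y'=Y$. For $j=2$, remove the points within $L^{-3}$ of $X_1$. For $j=3,4$, remove those within $L^{-3}$ of a line through two earlier points. The removed area is at most $3L^{-3}$ each time.

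With probability at least $L^{-124}$, we thus obtain $L^{-6}$-spread points satisfying (6). Their images under $H_u$ and $H_v$ are $L^{-8}$-spread, so the landmarks are $L^{-9}$-spread. By Proposition 1(c), both $K_uH_u$ and $K_vH_v$ are at distance $\lesssim\delta$ from the frame of $X_1,\dots,X_4$. Hence the edge is aligned.

On the event of Proposition 2, the expected number of aligned edges in $F$ is therefore at least $L^{-124}N/4\ge8\gamma N$. So this number is at least $4\gamma N$ with probability at least $4\gamma$.

It remains to pass to $F_2$. There are at most $q^{4k}$ possible tuples $(K_v)$. By Hoeffding's inequality for the coins, with high probability the following holds for all of them: the number of aligned edges in $F_2$ is at least half the number in $F$, minus $\gamma N$. □

### 3.2. Filtering

We do not know which edges are aligned, or even whether the rounding succeeded. The unused matches of $F_2$ resolve this. Draw $\tau$ uniformly from $[\sqrt\delta,2\sqrt\delta]$, and *keep* an edge $e=(u,v)\in F_2$ if $d(K_ux_e,K_vx'_e)\le\tau$.

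Write $w(S)=\sum_{v\in S}w_v$. Split the vertices into *pieces* $U$ such that
$$\#\{\text{kept edges between }S\text{ and }U\setminus S\}\ge\varphi\,w(S)\quad\text{if }S\subset U,\ w(S)\le w(U)/2. \tag{7}$$
This is the standard expander decomposition [17]. Given a candidate piece, Cheeger's inequality with vertex weights $w$ either certifies (7) or finds a set $S$ with $w(S)\le w(U)/2$ and at most $3\sqrt\varphi\,w(S)$ crossing edges. In the second case we split the piece. Each vertex is on the lighter side at most $\log_2(2N)\le2L$ times. So at most $12\sqrt\varphi\,LN=\gamma N/(4L)$ kept edges join different pieces.

Condition on everything except the matches of $F_2$, and let $\pi_e$ be the probability that $e$ is a kept inlier. Call $e$ *sound* if it is a kept inlier and $\pi_e\ge\varphi/8$. Soundness is used only in the analysis.

**Proposition 4.** *For every outcome of §3.1, the following hold with high probability.*

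*(a) Each vertex $v$ meets at most $2\eta w_v$ kept outliers.*

*(b) In each piece, the sound edges satisfy (7) with $\varphi/2$ in place of $\varphi$.*

*(c) Any two vertices of the same piece satisfy $\Delta(K_uH_u,K_vH_v)\lesssim\sqrt\delta$.*

*(d) If $F_2$ has at least $\gamma N$ aligned edges, then $\sum_U(|U|-1)\ge\gamma(k-1)/(4L)$.*

*Proof.* By (A2), an edge is a kept outlier with probability $\lesssim\sqrt\delta$, which is at most $\eta$. Since $w_v\ge\delta^{-3}$, Hoeffding's inequality gives (a). It also shows that each $v$ meets at most $\varphi w_v/4$ kept inliers that are not sound. So $v$ meets at most $\varphi w_v/2$ kept edges that are not sound, which gives (b).

For a sound edge, (A1) shows that $d(K_uH_uX,K_vH_vX)\le\tau$ on a set of area at least $\varphi/(8L)$. Proposition 1(b), applied to $(K_uH_u)^{-1}K_vH_v$, gives $\Delta(K_uH_u,K_vH_v)\lesssim\sqrt\delta$. By (b), the weight of a ball in the sound graph of $U$ grows by a factor of at least $1+\varphi/2$ per step until it exceeds $w(U)/2$. This graph therefore has diameter $O(L/\varphi)\lesssim1$, and the triangle inequality gives (c).

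An aligned inlier is always kept. Under the hypothesis of (d), Hoeffding's inequality therefore gives at least $\gamma N/(2L)$ kept edges. At least $\gamma N/(4L)$ of them lie inside pieces. Since $U$ spans at most $D(|U|-1)$ edges, (d) follows. □

### 3.3. Global optimality on a piece

Fix a piece $U$ with $|U|\ge2$. In this subsection, sums over edges run over the kept edges of $U$. Choose unit representatives $y_e\sim K_ux_e$ and $y'_e\sim K_vx'_e$ with $|y_e-y'_e|\le2\tau\le\eta$. We correct $K_v$ to $(I+A_v)K_v$ by solving
$$\min_{A\in\mathcal C}\ \sum_e|r_e(A)|,\qquad r_e(A)=(I+A_u)y_e\times(I+A_v)y'_e, \tag{8}$$
$$\mathcal C=\Big\{(A_v)_{v\in U}:\ \operatorname{tr}A_v=0,\ \ |A_v|\le\eta,\ \ \sum_vw_vA_v=0\Big\}.$$
When one view is held fixed, $r_e$ is the usual homographic residual, so (8) is a network version of the group-DPCP objective of [3].

The problem is not convex. We solve it by repeated linearization, with an analysis based on sharp growth as in [18]. Put
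$$\Lambda_e(B)=y_e\times(B_v-B_u)y_e,\qquad \|B\|=\sum_vw_v|B_v|.$$
Starting from $A^0=0$, let $A^{t+1}$ solve the convex problem
$$\min_{A\in\mathcal C}\ \sum_e|r_e(A^t)+\Lambda_e(A-A^t)|. \tag{9}$$

**Proposition 5.** *With high probability, the following holds for every piece. Problem (8) has a unique global minimizer $A^*$, and the homography $(I+A^*_v)K_vH_v$ is the same for all $v\in U$. Moreover, there is $\nu\gtrsim1$ such that solving (9) to additive accuracy $\xi$ gives*
$$\|A^{t+1}-A^*\|\le\tfrac12\|A^t-A^*\|+\xi/\nu .$$

*Proof.* Condition on which edges are kept and which are inliers, and assume the conclusions of Proposition 4. This fixes the pieces and the sound edges. We proceed in three steps.

*The true solution is feasible.* Let $o\in U$. By Propositions 4(c) and 1(b),
$$K_oH_o(K_vH_v)^{-1}\sim I+A^\circ_v,\qquad |A^\circ_v|\le\rho\lesssim\sqrt\delta .$$
For traceless $Q$ with $|Q|\le1/2$, define a traceless matrix $A_v(Q)$ by $I+A_v(Q)\sim(I+Q)(I+A^\circ_v)$. Then $A_v(Q)=Q+O(\rho)$. The continuous map
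$$Q\mapsto Q-\sum_vw_vA_v(Q)/w(U)$$
sends a ball of radius $O(\rho)$ into itself, so it has a fixed point by Brouwer's theorem. At this point $A^*_v=A_v(Q)$ lies in $\mathcal C$, and $(I+A^*_v)K_vH_v$ is independent of $v$ up to scale. In particular, $r_e(A^*)=0$ for every inlier.

*Sharp growth.* Under our conditioning, the points $y_e$ of the sound edges are independent. Each has density $\lesssim1$, since $X_e$ has conditional density at most $8L/\varphi$. For traceless $B_u,B_v$, Proposition 1(a) gives
$$\mathbb E|\Lambda_e(B)|\gtrsim|B_u-B_v|.$$

For a real function $h$ on $U$, integrating Proposition 4(b) over level sets gives
$$\sum_{\text{sound}}|h_u-h_v|\ge\frac\varphi2\sum_vw_v|h_v-\operatorname{med}h|,$$
where the median is weighted by $w$. Replacing the median with the weighted mean loses at most a factor $2$. Applying this to each matrix entry, we obtain
$$\sum_{\text{sound}}\mathbb E|\Lambda_e(B)|\gtrsim\|B\|\qquad\text{for all }B\in\mathcal C-\mathcal C. \tag{10}$$

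To remove the expectation, let $\Lambda^i_e$ be the $i$th coordinate of $\Lambda_e$, and put
$$Z_i=\sup_{\|B\|\le1}\Big|\sum_{\text{sound}}\big(|\Lambda^i_e(B)|-\mathbb E|\Lambda^i_e(B)|\big)\Big|.$$
Symmetrization and contraction each cost a factor $2$ inside a convex increasing function [19, Lemma 6.3 and Theorem 4.12]. With independent random signs $s_e$, they give
$$\mathbb E e^{tZ_i}\le\mathbb E\exp\Big(4t\sup_{\|B\|\le1}\Big|\sum_{\text{sound}}s_e\Lambda^i_e(B)\Big|\Big),\qquad t>0.$$
The last sum is linear in $B$. Its supremum is therefore at most three times the largest of $18k$ sums of the form $w_v^{-1}\sum_{e\ni v}s_ec_e$ with $|c_e|\le1$, one for each vertex, matrix entry and sign. Hence $\mathbb Ee^{tZ_i}\le18k\,e^{72t^2/D}$, and
$$\Pr(Z_i>\delta)\le18k\,e^{-\delta^2D/288}.$$
With high probability, $Z_i\le\delta$ for all coordinates and all pieces. Then (10) holds without the expectation.

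By Proposition 4(a), the outliers satisfy $\sum|\Lambda_e(B)|\le2\eta\|B\|$. Inliers that are not sound have $r_e(A^*)=0$, so they contribute nonnegative terms to the difference below. Thus, for some $\nu\gtrsim1$ and all $A\in\mathcal C$,
$$\sum_e|r_e(A^*)+\Lambda_e(A-A^*)|-\sum_e|r_e(A^*)|\ge\nu\|A-A^*\|. \tag{11}$$

*Linearization error.* With $B=A-A^*$, bilinearity gives
$$r_e(A)-r_e(A^*)=B_uy_e\times(I+A_v)y'_e+(I+A^*_u)y_e\times B_vy'_e .$$
This differs from $\Lambda_e(B)$ by $O(\eta)(|B_u|+|B_v|)$, and so
$$\sum_e|r_e(A)-r_e(A^*)-\Lambda_e(A-A^*)|\le O(\eta)\|A-A^*\|\le\frac\nu4\|A-A^*\|. \tag{12}$$
Together, (11) and (12) show that $A^*$ is the unique minimizer of (8).

By (12) at $A^t$, the objective of (9) differs from $\sum_e|r_e(A^*)+\Lambda_e(A-A^*)|$ by at most $\frac\nu4\|A^t-A^*\|$, uniformly in $A$. Comparing its values at $A^{t+1}$ and $A^*$ and using (11) yields
$$\nu\|A^{t+1}-A^*\|\le\frac\nu2\|A^t-A^*\|+\xi .\qquad\square$$

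The round ends by merging each piece into one cluster. If $o$ is the new root, the map from an old root $v$ to $o$ is
$$H_oH_v^{-1}\sim K_o^{-1}(I+A^*_o)^{-1}(I+A^*_v)K_v, \tag{13}$$
and we compose it with the stored transfer maps.

### 3.4. Proof of Theorem 1

**Progress.** Consider the ideal process that uses undisplaced data and always merges pieces with the true transfer maps. Propositions 2–5 apply to each of its rounds, conditionally on the past. By Propositions 3 and 4(d), a round with $k\ge2$ multiplies $k-1$ by at most $1-\gamma/(4L)$ with conditional probability at least $\gamma$. Since $m\le e^L$, a single cluster remains after $\lceil4L^2/\gamma\rceil$ such rounds. By Chernoff's bound, this happens within $T$ rounds with high probability. The final root is view $1$.

**Discrete decisions.** Run the actual algorithm with the same random draws as the ideal process. Before (9), the data enter a round only through cell memberships and comparisons with $\tau$.

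Let $\zeta=e^{-L^2}$. The cell boundaries lie on at most $q^2$ randomly rotated lines, so an ideal point is within $\zeta$ of a boundary with probability at most $q^2\zeta$. An ideal residual is within $\zeta$ of $\tau$ with probability at most $2\zeta/\sqrt\delta$. By (A2), a match is an outlier with $d(H_1H_u^{-1}x_e,H_1H_v^{-1}x'_e)\le2\zeta$ with probability at most $2L^5\zeta$.

Exclude these events for all matches, and exclude the failures of Propositions 4 and 5 in all rounds. Together with the failure of progress, the excluded probability is at most $e^{-L}\le1/n$.

**Precision.** Let $\sigma$ be the displacement bound in the theorem, and put $\sigma_i=e^{2Li}\sigma$. For large $C$ we have $\sigma_{T+1}<\varepsilon\zeta$. We claim that after round $i$ the two processes have the same clusters, and that their transfer maps differ by at most $\sigma_i$ in $\Delta$. This holds for $i=0$.

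Suppose it holds for $i$. In the next round the computed points and residuals have errors $\lesssim\sigma_i$, which is less than $\zeta$. So both processes produce the same $K_v$, the same kept edges and the same pieces. The objective of (9) is perturbed by $\lesssim n\sigma_i$, uniformly on $\mathcal C$. Solve it to accuracy $\sigma$ for $O(\log(n/\sigma))$ iterations. By Proposition 5 and (13), the new transfer maps have error $\lesssim n\sigma_i$. Since $n\le e^L$, this is at most $\sigma_{i+1}$, which proves the claim.

The final maps therefore have error at most $\varepsilon$. Moreover, a match is an inlier exactly when its computed residual $d(\hat M_ux_e,\hat M_vx'_e)$ is at most $\zeta$.

**Time.** We have $T\le n$, $kq\le n$ and $\log(1/\sigma)\le n+\log(1/\varepsilon)$. The convex problems (2) and (9) are solved by the ellipsoid method, and all other steps take polynomial time. □

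## 4. Comparison with RANSAC

We first check that (1) has the right form, whatever estimator is used.

**Proposition 6.** *Let $G$ be any view graph, $\alpha\le1/2$ and $\varepsilon<1/2$. Suppose an estimator attains accuracy $\varepsilon$ with probability at least $1-1/n$ on all instances of (A0)–(A2) with $\kappa=1$. Then $\lambda(G)\ge\log(n/2)/(2\alpha)$.*

*Proof.* Let each match be an inlier with probability $\alpha$, with $X_e$ uniform. Let outliers be pairs of independent uniform points. In one instance take all $H_v=I$. In a second instance, replace $H_v$ with a fixed quarter-turn rotation on the side of a minimum cut that does not contain view $1$. The answers differ by $1$ in $\Delta$.

The two data sets can be coupled to agree whenever the cut contains no inlier. So the estimator fails on one of the instances with probability at least $(1-\alpha)^{\lambda(G)}/2\ge e^{-2\alpha\lambda(G)}/2$. □

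Next we show that (1) can hold when there is no small minimal sample.

**Proposition 7.** *Fix $\alpha$ and $\kappa$, and let $b=(\log m)^{C+1}$. For all large $m$ there is a graph satisfying (1), with $n\le mb$ and at most one match per pair of views, that has the following property. Under (A0)–(A2), almost surely no set of at most $m/(4b^3)$ inliers determines the homography between any two views, even up to finitely many choices.*

*Proof.* Join each pair of views independently with probability $b/m$. A cut whose smaller side has $s$ vertices has fewer than $sb/4$ edges with probability at most $e^{-sb/16}$. So with probability tending to one, $\lambda(G)\ge b/4\ge L^C$ and $n\le mb$.

For $k\le m/b^3$, the expected number of $k$-vertex sets spanning at least $5k/3$ edges is at most
$$(em/k)^k(kb/m)^{5k/3}\le(e\,b^{-1/3})^k .$$
The sum over $k$ tends to zero, so we can also require that there be no such set.

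Fix two views $u,v$ and a set of at most $m/(4b^3)$ inliers. In the graph formed by these matches, repeatedly delete a view other than $u,v$ that meets at most four remaining matches. Suppose a third view survived. Then there would be $k$ survivors, with $6\le k\le m/b^3$, spanning at least $5(k-2)/2\ge5k/3$ edges. This has been excluded. So only $u$ and $v$ remain, with at most one match between them.

Their relative homography can now be perturbed in a family of dimension at least six. Reinsert the deleted views in reverse order. Each has at most four matches to the views already present. By (A1), these points are almost surely in general position. By Proposition 1(c), adding auxiliary points if there are fewer than four, they can still be fitted after any small perturbation. Hence all small perturbations in the family extend to solutions of the whole set. □

Suppose that on such a graph each match is an inlier with probability exactly $\alpha<1$. A sample chosen without looking at the image coordinates, however well it exploits the graph, is both outlier-free and able to determine a homography with probability at most $\alpha^{m/(4b^3)}$. RANSAC therefore needs $\exp(m/\mathrm{polylog}\,m)$ trials to draw one such sample, and pairwise estimation cannot start at all. Theorem 1 recovers the whole network in polynomial time.

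## 5. Discussion

Under (A0)–(A2), the minimum cut controls both whether a homography network can be recovered and whether it can be recovered efficiently, up to a polynomial in $\kappa$, $1/\alpha$ and $\log n$. Small solvable subproblems are unnecessary. In this setting the advantage of optimization over sampling, observed empirically in [3], becomes nearly exponential in the number of views.

The result is asymptotic, and we report no experiments. The exponent $C$ from our proof is very large. The tolerated noise is only $\varepsilon\exp(-L^C)$, because we allow errors to multiply in every round. Assumption (A2) excludes competing planes and adversarial mismatches, and the lower bound of §4 does not cover sampling guided by image coordinates. Two natural next questions are whether $O(\log n)$ matches per cut suffice for efficient recovery at fixed $\alpha$ and $\kappa$, and whether noise amplification can be made polynomial.
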